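\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{algorithmic,algorithm}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,times}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\corank}{corank}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newcommand*{\QEDA}{\hfill\ensuremath{\square}}
\def\cC{{\cal C}}\def\cG{{\cal G}}\def\cH{{\cal H}}\def\cL{{\cal L}}
\def\cN{{\cal N}}\def\cP{{\cal P}}\def\cV{{\cal V}}

\title{Approximate Identifiability in Gaussian Graphical Models\\ at Any Condition Number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
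Methods that learn a $p$-dimensional Gaussian graphical model (GGM) from $n\ll p$ samples usually assume a sparse graph. We ask whether so few samples can also verify this assumption. We first show that, for a known graph with $s$ edges, the precision matrix can be estimated with affine-invariant squared error $O((p+s)\log^6(np)/n)$, for every $n$ and with no condition on degrees or eigenvalues. This is the Cram\'er--Rao rate up to the logarithms. It yields a test of any given graph with $kp$ edges that uses $O(k^2\alpha^{-3}\log^6(p/\alpha))$ samples and rejects every Gaussian distribution at distance $\alpha$ from the graph, where the distance allows a fraction of the variables to be discarded. We then identify degree bounded graphs, strongly separable graphs and graphs with a generalized feedback vertex set from polylogarithmically many samples, when the other parameters are fixed. Acceptance requires a lower bound on the partial correlations of the edges. Rejection requires only the distance. Neither restriction can be removed: without discarding, order $p$ samples are needed, and without the edge bound, $p^{1/5-o(1)}$ are needed even for forests.
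\end{abstract}

\section{Introduction}

Graphical models describe a multivariate distribution through its conditional independence relations \citep{Lau}. In a Gaussian graphical model (GGM) the distribution is $\cN(0,\Sigma)$, and the edges of the graph are the nonzero off-diagonal entries of the precision matrix $\Omega=\Sigma^{-1}$. In applications such as gene networks, the number of samples $n$ is much smaller than the dimension $p$.

Sparsity makes graph learning possible in this regime \citep{MB}. If the degrees are at most $k$ and each edge has partial correlation at least $\kappa$ in absolute value, then $O(k\kappa^{-2}\log p)$ samples suffice, whatever the condition number of $\Sigma$ \citep{MVL}. Such guarantees are silent when the graph is not sparse. \citet{WKR} remark that, as far as they know, neither sparsity nor bounded eigenvalues can be tested when $p>n$.

\citet{ST} posed the identifiability problem of deciding from data whether an arbitrary GGM is sparse. They treated degree bounded graphs, strongly $k$-separable graphs, and graphs with a generalized feedback vertex set (FVS). Their sample bounds depend on the largest eigenvalue of $\Sigma$ and on the smallest nonzero conditional covariance of order $k$. The latter is a strong faithfulness condition, and it must also hold for the dense models that are to be rejected. Other tests of graph properties assume sparsity and bounded eigenvalues under both hypotheses \citep{NLL}, or assume faithfulness \citep{DLZ}.

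The difficulty is present even when a single graph is to be tested. \citet{VV} test one neighborhood at a time. \citet{LLTH} give tests with exact level in any dimension, and prove optimal power for graphs formed by joining a clique to an independent set. One could instead estimate $\Omega$ on the graph and check that the estimate whitens new data. \citet{DMR} give the optimal rate for learning a GGM in total variation without eigenvalue bounds, but it is informative only when $n$ exceeds the number of parameters. For decomposable graphs there is an explicit unbiased estimator \citep{WEH}.

In this paper, we solve the estimation problem for every graph and every sample size, up to logarithmic factors. If $\Omega$ lies in a known linear space of dimension at most $D$, where $D\ge p$, Theorem \ref{th:est} gives a symmetric estimate $K$ with
\[
\|\Sigma^{1/2}K\Sigma^{1/2}-I\|_F^2=O\big(D\log^6(np)/n\big)
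\]
with probability $0.9$. The Cram\'er--Rao bound for this loss in dimension $D$ is $2D/n$. Nothing is assumed about degrees, treewidth, edge strengths or eigenvalues. The estimate may be indefinite. This is unavoidable, as Example \ref{ex:star} shows, so neither maximum likelihood nor the graphical lasso can replace it.

We use this estimator for identification. Our distance from a graph counts the fraction of variables that are discarded, plus the average violation of the local Markov property among the rest. Theorem \ref{th:fit} tests a given graph with $kp$ edges against all Gaussians at distance $\alpha$, using $O(k^2\alpha^{-3}\log^6(p/\alpha))$ samples. Theorem \ref{th:ident} handles the three classes of \citet{ST}, with the graph unknown. It assumes edge strength $\kappa$ for acceptance, and nothing beyond the distance for rejection, in the spirit of testable learning \citep{RV}. Theorems \ref{th:discard} and \ref{th:weak} show that polylogarithmic sample sizes are impossible if we give up either the discarding or the edge strength.

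Section \ref{s:pre} fixes notation and tools. Section \ref{s:est} constructs the estimator, and Section \ref{s:fit} tests a given graph. Section \ref{s:ident} treats unknown graphs, Section \ref{s:low} proves the lower bounds, and Section \ref{s:con} concludes.

\section{Preliminaries}
\label{s:pre}

Let $\cV=\{1,\dots,p\}$ with $p\ge2$. Samples are i.i.d.\ copies of $X\sim\cN(0,\Sigma)$, where $\Sigma\succ0$, and $\cG$ is the graph of $\Omega=\Sigma^{-1}$. We write $\sigma^2(u\mid S)=\Var(X_u\mid X_S)$, and $\rho(u,v\mid S)$ for the partial correlation. The strength of an edge $uv$ is $|\Omega_{uv}|/\sqrt{\Omega_{uu}\Omega_{vv}}$. The neighbor set of $u$ in a graph $\cH$ is $N_\cH(u)$.

The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $A_S$ is a principal submatrix. All projectors are orthogonal. The letters $C,c$ denote positive absolute constants that may change between occurrences. The loss of a symmetric matrix $K$ is
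\[
\Delta(K)=\|\Sigma^{1/2}K\Sigma^{1/2}-I\|_F^2 .
\]
For $S\subseteq\cV$, the matrix $\Omega_S^{-1/2}K_S\Omega_S^{-1/2}$ is a compression of $\Sigma^{1/2}K\Sigma^{1/2}$ to a subspace. Hence
\begin{equation}
\|\Omega_S^{-1/2}K_S\Omega_S^{-1/2}-I\|_F^2\le\Delta(K).
\label{eq:compress}
\end{equation}

\subsection{Distance from a Graph}

\begin{definition}
For a graph $\cH$ on $\cV$, a set $W\subseteq\cV$ and a node $u\in W$, let
\[
r_u(\cH,W)=1-\frac{\sigma^2(u\mid W\setminus\{u\})}{\sigma^2(u\mid N_\cH(u)\cap W)}\in[0,1].
\]
The distance of $\Sigma$ from $\cH$ is
\[
d(\Sigma,\cH)=\frac1p\min_{W\subseteq\cV}\Big(|\cV\setminus W|+\sum_{u\in W}r_u(\cH,W)\Big).
\]
\end{definition}

The variables outside $W$ are discarded, that is, marginalized out. The number $r_u$ is the share of the residual variance of $X_u$ that its retained non-neighbors jointly explain. In particular, $\rho(u,v\mid W\setminus\{u,v\})^2\le r_u$ for every non-neighbor $v\in W$. The distance does not depend on the scales of the variables, and it vanishes exactly when $\cG\subseteq\cH$.

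\subsection{Sample Analysis}

The loss of a fixed matrix can be bounded from data with the $U$-statistic of \citet{CZZ} and \citet{CM}.

\begin{lemma}
\label{l:cert}
Let $K$ be symmetric, $m\ge300$ and $\delta\le1/2$. From $O(m\log(1/\delta))$ samples one can compute $\widehat\Delta$ such that $\Delta(K)\le\widehat\Delta\le3\Delta(K)+96p/m$ with probability at least $1-\delta$.
\end{lemma}

\textit{Proof.}
Let $A=\Sigma^{1/2}K\Sigma^{1/2}$ and $\Delta=\Delta(K)$. Let $T$ be the average of $(x^TKy)^2-x^TKx-y^TKy+p$ over all pairs of distinct samples in a batch of size $m$. Equations (8) and (9) of \citet{CM} state that $\E T=\Delta$ and
\[
\Var T=\frac{4\big((\tr A^2)^2+\tr A^4\big)}{m(m-1)}+\frac8m\tr\big(A^2(A-I)^2\big).
\]
These are polynomial identities in $A$, so they hold for indefinite $A$ too. We have $\tr A^2\le2(p+\Delta)$ and $\tr(A^2(A-I)^2)\le2(\Delta+\Delta^2)$. Therefore
\[
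\Var T\le128(p^2+\Delta^2)/m^2+16(\Delta+\Delta^2)/m\le\tfrac14(\Delta/2+24p/m)^2 .
\]
So $|T-\Delta|\le\Delta/2+24p/m$ with probability at least $3/4$. The median $T'$ over $O(\log(1/\delta))$ batches satisfies this bound with probability $1-\delta$. Take $\widehat\Delta=2T'+48p/m$.
\QEDA

Given a total sample size $n$, put
\[
\xi=100pn,\qquad \lambda=\log\xi .
\]
An event has \emph{overwhelming probability} if it fails with probability at most $\xi^{-a}$, where $a$ can be made any absolute constant by enlarging the other constants.

\begin{lemma}
\label{l:conc}
Let $\Psi$ be a matrix with centered jointly Gaussian entries and at most $p^2$ rows and columns. Suppose $\|\E\Psi^T\Psi\|\le w\le v$ and $\|\E\Psi\Psi^T\|\le v$. For $m\le n$ independent copies, with overwhelming probability,
\[
\Big\|\frac1m\sum_t\Psi_t^T\Psi_t-\E\Psi^T\Psi\Big\|\le C\Big(\lambda\sqrt{vw/m}+v\lambda^2/m\Big).
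\]
\end{lemma}

\textit{Proof.}
The bound for matrix Gaussian series gives $\P(\|\Psi\|\ge t)\le2p^2e^{-t^2/2v}$ \citep{Tro}. Replace $\Psi_t$ by zero when $\|\Psi_t\|^2>Cv\lambda$. With overwhelming probability no term is replaced, and the mean moves by at most $v/n$. The truncated summands have norm at most $Cv\lambda$ and second moment of norm at most $Cv\lambda w$. The matrix Bernstein inequality \citep{Tro} gives the claim.
\QEDA

\section{Estimating GGMs with a Known Graph}
\label{s:est}

In this section, $\Omega$ lies in a known linear space $\cL$ of symmetric matrices with $\dim\cL\le D$, where $p\le D\le p^2$. A graph with $s$ edges gives $D=p+s$. We begin with the obstacle that the estimator must overcome.

\begin{example}
\label{ex:star}
Consider the star $X_1\sim\cN(0,1)$, $X_i=\beta_iX_1+Z_i$ for $i\ge2$, with independent standard noise and $\beta\sim\cN(0,I/n)$. Let $K\succeq0$ be any estimate and $w=(1,\beta)$. In the coordinates $(X_1,Z)$ we see that
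\[
\Delta(K)\ge\|K_{\cV\setminus\{1\}}-I\|_F^2+(w^TKw-1)^2 .
\]
If the first term is at most $p/8$, then $K_{\cV\setminus\{1\}}$ has at least $p/2-1$ eigenvalues that are at least $1/2$. With probability at least $3/4$, the Gaussian posterior of $\beta$ has covariance at least $I/(5n)$. In that case $|K^{1/2}w|^2$ stochastically dominates $\chi^2_{\lceil p/2\rceil-1}/(10n)$, given the data. So for $n\le cp$, the loss is at least $c\min(p,p^2/n^2)$ with probability at least $1/2$, although $D=2p-1$.
\end{example}

The errors in the $\beta_i$ are squared and add up at the hub. We avoid this by multiplying two independent and almost unbiased estimates. Our task is to obtain such estimates for an arbitrary $\cL$.

Fix an integer $1\le g\le n$. Every step below uses fresh samples. Identify $\cL$ with a Euclidean space, and quadratic forms on $\cL$ with symmetric matrices. For a $p\times p$ matrix $J$, let $\Phi_J(x)$ be the linear map $A\mapsto JAx$ from $\cL$ to $\R^p$. For a positive definite form $P$ on $\cL$, set
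\[
M_J=\E\,\Phi_J(X)^T\Phi_J(X),\qquad \Gamma_{J,P}=\E\,\Phi_J(X)P^{-1}\Phi_J(X)^T .
\]
Then $\langle A,M_JA\rangle=\|JA\Sigma^{1/2}\|_F^2$ and $\tr\Gamma_{J,P}=\tr(P^{-1}M_J)$. Also
\begin{equation}
M_J\Omega=b_J,\qquad\text{where }\langle A,b_J\rangle=\tr(JAJ^T).
\label{eq:score}
\end{equation}
The vector $b_J$ is known. Equation \eqref{eq:score} is a weighted form of the score matching equation \citep{Hyv,FL}.

\begin{definition}
A matrix $J$ is admissible if $J\Omega J^T\preceq I$.
\end{definition}

We will find an admissible $J$ for which most eigenvalues of $J\Omega J^T$ are at least $1/2$. We start from a polynomial lower bound and double it repeatedly, as in the recursive preconditioning of \citet{KLSU}. The next two lemmas supply starting points that do not depend on the condition number.

\begin{lemma}
\label{l:start}
From $g$ samples one can construct $J_0$ such that, with probability at least $0.98$, it is admissible and at most $9D/g$ eigenvalues of $J_0\Omega J_0^T$ are below $\xi^{-5}$.
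\end{lemma}

\textit{Proof.}
Write the $p\times g$ data matrix as $\Sigma^{1/2}Z$, with columns $x_t$. Define the convex set
\[
\cP=\Big\{K\in\cL:K\succeq0,\ \sum_tx_t^TKx_t\le\xi\Big\}.
\]
With probability at least $0.99$ we have $\|Z\|_F^2\le\xi$, which says that $\Omega\in\cP$. Assume this. Let $r=\lceil9D/g\rceil$. We claim that, outside an event of probability $0.01$, no $K\in\cP$ is such that $A=\Sigma^{1/2}K\Sigma^{1/2}$ has $r$ eigenvalues above $\xi^4$.

For positive semidefinite $K\in\cL$, let $f(A)=A(\xi^4I+A)^{-1}$. Its entries lie in $[-1,1]$. They are ratios of polynomials of degree at most $p$ in the coordinates of $K$, with a positive denominator. Comparing each entry with each multiple of $\xi^{-5}$ in $[-1,1]$ amounts to reading the signs of at most $3p^2\xi^5$ polynomials. By Warren's theorem, $s\ge d$ polynomials of degree at most $p$ in $d$ variables have at most $(8eps/d)^d$ sign patterns \citep{War,GJ}. Choosing one matrix per pattern gives a nonrandom family of at most $\xi^{8D}$ positive semidefinite matrices $F$, such that each $f(A)$ is within $\xi^{-4}$ of one of them in spectral norm.

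Suppose $K\in\cP$ violates the claim. Its representative $F$ has $r$ eigenvalues at least $1/3$. Since $f(A)\preceq\xi^{-4}A$, it also satisfies $\tr(Z^TFZ)\le2\xi^{-3}$. For a fixed such $F$, this has probability at most
\[
\P(\chi^2_{rg}\le6\xi^{-3})\le(6e\xi^{-3})^{rg/2}\le\xi^{-9D}.
\]
A union bound proves the claim.

Let $K_j$ maximize $\log\det K$ over $\cP\cap\{\|K\|\le j\}$. For $j\ge\|\Omega\|$, optimality gives $\tr(K_j^{-1}\Omega)\le p$. So the matrices $K_j^{-1}/p$ have a limit point. Let $J_0$ be its square root. Then $\tr(J_0\Omega J_0^T)\le1$, and fewer than $r$ eigenvalues of $J_0\Omega J_0^T$ are below $1/(p\xi^4)$.
\QEDA

With few samples, the empirical version of $M_J$ can be smaller than $M_J$ by an unbounded factor in some directions. The next lemma shows that this failure is confined to a small, observable subspace of $\R^p$. It is an analytic version of the argument of \citet{Fla} on spaces of matrices of bounded rank.

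\begin{lemma}
\label{l:flanders}
Let $J$ be admissible and $\delta=1/(10^4\lambda)$. From $O(g\lambda)$ samples one can compute a projector $\Pi_0$ on $\R^p$ and a form $P_0\succeq0$ on $\cL$ such that, with probability at least $1-3\delta$,
\[
\corank\Pi_0\le2D/g,\qquad M_{\Pi_0J}\preceq P_0/D,\qquad\langle\Omega,P_0\Omega\rangle\le\xi^C .
\]
\end{lemma}

\textit{Proof.}
Let $\Psi=\sum_iz_i\Psi_i$, where the $\Psi_i$ are fixed matrices and the $z_i$ are independent standard complex Gaussians. Put $Q=(I+\Psi\Psi^*)^{-1}$. Then $\tr(I-Q)=\sum_iz_i\tr(\Psi_i\Psi^*Q)$, and
\[
\frac{\partial}{\partial\bar z_i}(\Psi^*Q)=(I-\Psi^*Q\Psi)\Psi_i^*Q=(I+\Psi^*\Psi)^{-1}\Psi_i^*Q .
\]
Gaussian integration by parts, $\E z_if=\E\,\partial f/\partial\bar z_i$, gives
\begin{equation}
\E\tr(I-Q)=\E\tr\Big((I+\Psi^*\Psi)^{-1}\sum_i\Psi_i^*Q\Psi_i\Big).
\label{eq:ibp}
\end{equation}

Let $m=\lceil g/\delta\rceil$. Combine $2m$ samples in pairs into complex vectors $y_t=(x_t+\mathrm{i}x_t')/\sqrt2$. Extend $\Phi_J$ complex linearly, and write $F_t=\Phi_J(y_t)$ and $S_t=\sum_{s\le t}F_s^*F_s$. For $\tau>0$ define
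\[
Q_\tau=\big(I+F_m(\tau I+S_{m-1})^{-1}F_m^*\big)^{-1}=I-F_m(\tau I+S_m)^{-1}F_m^* .
\]
Exchangeability of the $y_t$ gives $\E\tr(I-Q_\tau)\le D/m$. Put $\Phi_i=\Phi_J(\Sigma^{1/2}e_i)$ and $M(Q)=\sum_i\Phi_i^TQ\Phi_i$. Condition on $S_{m-1}$ and apply \eqref{eq:ibp} with $\Psi_i=\Phi_i(\tau I+S_{m-1})^{-1/2}$. This gives
\[
\E\tr\big((\tau I+S_m)^{-1}M(Q_\tau)\big)=\E\tr(I-Q_\tau)\le D/m .
\]
As $\tau\downarrow0$, the matrix $Q_\tau$ decreases to a limit $Q_0$, and $M(Q_0)\preceq M(Q_\tau)$. By monotone convergence and Markov's inequality, with probability at least $1-2\delta$,
\[
\tr(I-Q_0)\le D/g\quad\text{and}\quad\sup_{\tau>0}\tr\big((\tau I+S_m)^{-1}M(Q_0)\big)\le D/g .
\]
The second bound implies $M(Q_0)\preceq DS_m$.

Let $\Pi_0$ be the spectral projector of $\operatorname{Re}Q_0$ for $[1/2,1]$, and let $P_0=2D^2\operatorname{Re}S_m$. The first bound gives the corank. Since $\Pi_0\preceq2\operatorname{Re}Q_0$, we get $M_{\Pi_0J}\preceq P_0/D$. Finally, $\E\langle\Omega,P_0\Omega\rangle=2D^2m\tr(J\Omega J^T)\le2D^2mp$, and Markov's inequality gives the last claim.
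\QEDA

We now solve \eqref{eq:score} by preconditioned stochastic gradient steps. In each direction, either a step reduces the bias or the next preconditioner gives that direction less weight. The bias therefore decays geometrically, without any lower bound on $M_J$.

\begin{proposition}
\label{p:unbiased}
Let $J$ be admissible. From $O(g\lambda^3)$ samples one can compute a projector $\Pi$ and a procedure that turns $O(g\lambda)$ fresh samples into a matrix $\widetilde A\in\cL$, which we call a draw. With probability at least $1-1/(10^3\lambda)$, we have $\corank\Pi\le C\lambda D/g$, and the error $N=\Pi J(\widetilde A-\Omega)\Sigma^{1/2}$ of a draw satisfies
\[
\|\E N\|_F\le1/\xi,\qquad\E NN^T\preceq2I,\qquad\E\|N\|_F^2\le2D/g .
\]
The expectations are over the fresh samples.
\end{proposition}

\textit{Proof.}
Start from Lemma \ref{l:flanders}. Every $A\in\ker P_0$ has $\Pi_0JA=0$, and all later projectors have range inside that of $\Pi_0$. So we may restrict all forms to the orthogonal complement of $\ker P_0$ in $\cL$, and replace the vector $\Omega$ by its projection there. This preserves $\Pi_0J\Omega$ and \eqref{eq:score}, and makes $P_0$ positive definite.

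\emph{Preconditioners.} We construct pairs $(\Pi_j,P_j)$ for $j\le T=\lceil C\lambda\rceil$. Writing $M_j=M_{\Pi_jJ}$, they will satisfy
\begin{equation}
M_j\preceq P_j,\qquad\Gamma_{\Pi_jJ,P_j}\preceq gI .
\label{eq:inv}
\end{equation}
This holds for $j=0$, since $\tr(P_0^{-1}M_0)\le1$.

Given \eqref{eq:inv}, apply Lemma \ref{l:conc} to $\Phi_{\Pi_jJ}(X)P_j^{-1/2}$. With $Cg\lambda^2$ samples, the empirical version $\widehat M$ of $M_j$ satisfies $\pm(\widehat M-M_j)\preceq P_j/8$. Set $P_{j+1}=\widehat M+P_j/4$. Then
\begin{equation}
M_j\preceq P_{j+1},\qquad P_j/4\preceq P_{j+1}\preceq M_j+3P_j/8 .
\label{eq:P}
\end{equation}
Hence $\Gamma'=\Gamma_{\Pi_jJ,P_{j+1}}$ has norm at most $4g$ and trace at most $D$. Apply Lemma \ref{l:conc} to the transpose of $\Phi_{\Pi_jJ}(X)P_{j+1}^{-1/2}$. Another $Cg\lambda^2$ samples give an empirical version $\widehat\Gamma$ with $\|\widehat\Gamma-\Gamma'\|\le g/4$.

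Obtain $\Pi_{j+1}$ by removing from the range of $\Pi_j$ the eigenvectors of $\widehat\Gamma$ with eigenvalue above $g/2$. At most $4D/g$ dimensions are removed. Now $\Pi_{j+1}\Gamma'\Pi_{j+1}\preceq gI$ and $M_{j+1}\preceq M_j\preceq P_{j+1}$, so \eqref{eq:inv} holds for $j+1$. All $T$ steps succeed with overwhelming probability. Put $\Pi=\Pi_T$, and condition on the construction so far.

\emph{Draws.} Start at $A_0=0$ and set
\[
A_{j+1}=A_j-P_j^{-1}\big(\widehat M_jA_j-b_{\Pi_jJ}\big),
\]
where $\widehat M_j$ is the empirical version of $M_j$ from $m=25g$ fresh samples. Return $\widetilde A=A_T$. By \eqref{eq:score},
\begin{equation}
A_{j+1}-\Omega=R_j(A_j-\Omega)-P_j^{-1}\zeta_j,
\label{eq:rec}
\end{equation}
where $R_j=I-P_j^{-1}M_j$, and $\zeta_j=(\widehat M_j-M_j)A_j$ has mean zero given $A_j$. Since $(1-s)^2(s+3/8)\le1/2$ on $[0,1]$, \eqref{eq:inv} and \eqref{eq:P} give
\begin{equation}
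\|P_{j+1}^{1/2}R_jP_j^{-1/2}\|^2\le1/2 .
\label{eq:contract}
\end{equation}

\emph{Bias.} Let $\beta_j=\langle\E A_j-\Omega,P_j(\E A_j-\Omega)\rangle$. By \eqref{eq:rec} and \eqref{eq:contract}, $\beta_j\le2^{-j}\beta_0$, and $\beta_0\le\xi^C$. If the constant in $T$ is large, then $\|\E N\|_F^2\le\beta_T\le\xi^{-2}$.

\emph{Variance.} Suppose $\Cov(A_j)\preceq c_jP_j^{-1}$, which holds with $c_0=0$. Let $V_j=\Pi_jJA_j\Sigma^{1/2}$. Then
\begin{equation}
\E(V_j-\E V_j)(V_j-\E V_j)^T=\E\,\Phi_{\Pi_jJ}(X)\Cov(A_j)\Phi_{\Pi_jJ}(X)^T\preceq c_j\Gamma_{\Pi_jJ,P_j}.
\label{eq:left}
\end{equation}
Admissibility gives $\|\E V_j\|\le1+\sqrt{\beta_j}$. So $\E V_jV_j^T\preceq h_jI$, where $h_j=2+2\beta_j+gc_j$. For a fixed direction $A$, put $U=\Pi_jJA\Sigma^{1/2}$. A standard Gaussian vector $z$ has $\Var(z^TBz)\le2\|B\|_F^2$ for every $B$. Hence
\[
\Var\langle A,\zeta_j\rangle\le\frac2m\E\|U^TV_j\|_F^2\le\frac{2h_j}m\|U\|_F^2\le\frac{2h_j}m\langle A,P_jA\rangle .
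\]
Also $P_j^{-1}\preceq\frac{11}8P_{j+1}^{-1}$. By \eqref{eq:rec} and \eqref{eq:contract}, we can therefore take
\[
c_{j+1}=c_j/2+3h_j/m\le\tfrac34c_j+6(1+\beta_j)/m .
\]
It follows that $c_T\le24\big(1+(3/4)^T\beta_0\big)/m\le1/g$. So the matrix in \eqref{eq:left} for $j=T$ has norm at most $1$ and trace at most $D/g$. Adding the bias proves the two remaining bounds.
\QEDA

To \emph{clip} a symmetric matrix to an interval is to move each eigenvalue to the nearest point of the interval. Algorithm \ref{a:est} combines the pieces. If one of its steps is undefined, it returns $0$.

\begin{algorithm}[t]
\caption{Estimating a precision matrix in a linear space $\cL$}
\label{a:est}
\begin{algorithmic}
\STATE {\bfseries Input:} $\cL$ and $n$ samples. Set $g=\lfloor cn/\lambda^4\rfloor$, and return $0$ if $g=0$.
\STATE Obtain $J$ from Lemma \ref{l:start}.
\FOR{$\lceil8\lambda\rceil$ rounds}
\STATE Apply Proposition \ref{p:unbiased} to $J$, and make $\lceil C\lambda\rceil$ draws $\widetilde A$.
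\STATE Clip each $\Pi J\widetilde AJ^T\Pi$ to $[-100,100]$, and let $\widehat B$ be their average.
\STATE Replace $J$ by $(\widehat B+I/8)^{-1/2}\Pi J$.
\ENDFOR
\STATE Apply Proposition \ref{p:unbiased} to $J$, and make three draws $\widetilde A_0,\widetilde A_1,\widetilde A_2$.
\STATE Let $\bar B$ be $\Pi J\widetilde A_0J^T\Pi$ clipped to $[1/2,1]$.
\STATE Output the symmetric part $K$ of $(\Pi J\widetilde A_1)^T\bar B^{-1}(\Pi J\widetilde A_2)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{th:est}
Let $\cL$ be a linear space of symmetric $p\times p$ matrices of dimension at most $D$, where $D\ge p$. For every $n$ and every positive definite $\Omega\in\cL$, the output of Algorithm \ref{a:est} satisfies
\[
\Delta(K)\le\frac{CD\log^6(np)}n
\]
with probability at least $0.9$. The output need not be positive semidefinite or lie in $\cL$.
\end{theorem}

\textit{Proof.}
We may assume $D\le p^2$. If $g=0$, the loss is $p$ and the bound holds. Otherwise the algorithm uses $O(g\lambda^4)$ samples, which is at most $n$ for small $c$.

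Consider a round that starts with an admissible $J$. Let $B=\Pi J\Omega J^T\Pi$ and $\widetilde B=\Pi J\widetilde AJ^T\Pi$. The symmetric matrix $\widetilde B-B$ equals $N\Omega^{1/2}J^T\Pi$, and $\|\Omega^{1/2}J^T\Pi\|\le1$. Thus
\begin{equation}
\|\E\widetilde B-B\|\le0.01,\qquad\E\widetilde B^2\preceq6I,\qquad\E\|\widetilde B-B\|_F^2\le2D/g .
\label{eq:B}
\end{equation}
Clipping to $[-100,100]$ moves a number $x$ by at most $x^2/400$. It therefore moves $\E\widetilde B$ by at most $0.015$ in norm. By the matrix Bernstein inequality, $\|\widehat B-B\|\le1/16$ with overwhelming probability. Then
\[
B+I/16\preceq\widehat B+I/8\preceq B+3I/16 .
\]
The first inequality shows that the new $J$ is admissible. By the second and the min--max principle, each eigenvalue $s$ of $B$ gives an eigenvalue of the new $J\Omega J^T$ that is at least $s/(s+3/16)\ge\min(2s,1/2)$. Passing from $J\Omega J^T$ to $B$ adds at most $\corank\Pi$ eigenvalues below any given positive level.

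We have $2^{8\lambda}\xi^{-5}\ge1$, and Proposition \ref{p:unbiased} is used at most $9\lambda$ times. So with probability at least $0.95$ all steps succeed, and the final $B=\Pi J\Omega J^T\Pi\preceq I$ has at most $r=C\lambda^2D/g$ eigenvalues below $1/2$. Condition on this. Clipping is a Euclidean projection onto a convex set, so \eqref{eq:B} gives $\E\|\bar B-B\|_F^2\le4D/g+r$.

Let $V=\Pi J\Omega^{1/2}$, so that $VV^T=B$. Let $N_1,N_2$ be the errors of $\widetilde A_1,\widetilde A_2$. The matrix $\Sigma^{1/2}K\Sigma^{1/2}-I$ is the symmetric part of
\[
(V^T\bar B^{-1}V-I)+N_1^T\bar B^{-1}V+V^T\bar B^{-1}N_2+N_1^T\bar B^{-1}N_2 .
\]
The first term has the same eigenvalues as $\bar B^{-1/2}(B-\bar B)\bar B^{-1/2}$, so its Frobenius norm is at most $2\|B-\bar B\|_F$. The next two have Frobenius norms at most $2\|N_1\|_F$ and $2\|N_2\|_F$. For the last, independence gives
\[
\E\|N_1^T\bar B^{-1}N_2\|_F^2=\E\tr\big(\bar B^{-1}\,\E[N_1N_1^T]\,\bar B^{-1}\,\E[N_2N_2^T]\big)\le16D/g .
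\]
Hence $\E\Delta(K)\le C\lambda^2D/g\le CD\lambda^6/n$. Markov's inequality completes the proof.
\QEDA

Apart from the convex optimization in Lemma \ref{l:start}, the algorithm uses only linear algebra. We make no claim about bit complexity.

\section{Testing GGMs with a Given Graph}
\label{s:fit}

We now let $\Sigma$ be arbitrary and test a given graph $\cH$ with at most $kp$ edges. Lemma \ref{l:cert} can confirm that the estimate $K$ is close to $\Omega$, whether or not $\cH$ is correct. It remains to check that $K$ agrees with $\cH$. We do this on random independent sets of $\cH$, on which $\Omega$ should be diagonal.

Set
\[
\varepsilon=\frac{\alpha}{10k},\qquad\eta=\frac\alpha{20},\qquad t=\eta^2\varepsilon p .
\]
Call a node \emph{light} if its degree in $\cH$ is at most $10k/\alpha$, and let $\sigma_u^2=\sigma^2(u\mid N_\cH(u))$. Let $W$ omit each node independently with probability $\varepsilon$. Define
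\[
U=\{u\notin W:\ u\text{ is light and }N_\cH(u)\subseteq W\}.
\]
This is an independent set of $\cH$. The probabilities $\P(u,v\in U)$ are explicit, so the expectation in Algorithm \ref{a:fit} can be computed exactly.

\begin{algorithm}[t]
\caption{Testing a given graph $\cH$}
\label{a:fit}
\begin{algorithmic}
\STATE {\bfseries Input:} $\cH$, $k$, $\alpha$, and three batches of samples of equal size.
\STATE On batch 1, run Algorithm \ref{a:est} for the space of matrices supported on $\cH$ and the diagonal. Obtain $K$.
\STATE On batch 2, compute $\widehat\Delta$ by Lemma \ref{l:cert}, with $m=\lceil96p/t\rceil$ and $\delta=p^{-10k}/2$.
\STATE On batch 3, compute the unbiased least squares estimate $\hat\sigma_u^2$ of $\sigma_u^2$ for each light $u$.
\STATE Set $T_{uv}=\hat\sigma_uK_{uv}\hat\sigma_v$ for light $u,v$, and $\tau=\E_W\|T_U-I\|_F^2$.
\STATE Accept if $\widehat\Delta\le4t$ and $\tau\le10t$. Otherwise reject.
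\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{th:fit}
Let $1\le k\le p$ and $0<\alpha<1$, and let $\cH$ have at most $kp$ edges. With $n\ge Ck^2\alpha^{-3}\log^6(p/\alpha)$ samples, Algorithm \ref{a:fit} has the following properties for every $\Sigma\succ0$.
\begin{enumerate}
\item If $\cG\subseteq\cH$, it accepts with probability at least $0.8$.
\item If $d(\Sigma,\cH)\ge\alpha$, it accepts with probability at most $p^{-10k}$.
\end{enumerate}
\end{theorem}

\textit{Proof.}
Batch 2 needs $O(k^2\alpha^{-3}\log p)$ samples. Each $\hat\sigma_u^2/\sigma_u^2$ is a normalized chi-square variable with at least $n/4$ degrees of freedom. So for every $\Sigma$, with probability at least $1-p^{-10k}$,
\begin{equation}
\Delta(K)\le\widehat\Delta\le3\Delta(K)+t,\qquad|\hat\sigma_u^2/\sigma_u^2-1|\le\eta\ \text{ for all light }u .
\label{eq:good}
\end{equation}
Assume \eqref{eq:good}. Note that $\E|U|\le\varepsilon p$.

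Suppose $\cG\subseteq\cH$. Theorem \ref{th:est} gives $\Delta(K)\le t$ with probability at least $0.9$, and then $\widehat\Delta\le4t$. The matrix $\Omega_U$ is diagonal with entries $\sigma_u^{-2}$. By \eqref{eq:compress} and \eqref{eq:good}, $\|T_U-I\|_F\le2\sqrt t+\eta\sqrt{|U|}$. Hence $\tau\le10t$, and the test accepts.

Now let $\Sigma$ be arbitrary, and suppose the test accepts. Let $S$ be the conditional covariance of $(X_u/\hat\sigma_u)_{u\in U}$ given $X_{\cV\setminus U}$. The matrix $S^{1/2}T_US^{1/2}$ has the same eigenvalues as $K_U\Omega_U^{-1}$. So \eqref{eq:compress} gives $\|S^{1/2}T_US^{1/2}-I\|_F\le2\sqrt t$.

Let $s_j$ be the eigenvalues of $S$, and let $t_j$ be the diagonal entries of $T_U$ in the eigenbasis of $S$. Sum the identity $1-s_j=(1-s_jt_j)+s_j(t_j-1)$ over the $j$ with $s_j<1$. The Cauchy--Schwarz inequality gives
\[
|U|-\tr S\le\sqrt{|U|}\,\big(2\sqrt t+\|T_U-I\|_F\big).
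\]
Define
\[
Y_u=\mathbf 1\{u\text{ is light},\ N_\cH(u)\subseteq W\}\Big(1-\frac{\sigma^2(u\mid W\setminus\{u\})}{\sigma_u^2}\Big)\ge0 .
\]
For $u\in U$ we have $\sigma^2(u\mid W)\ge\sigma^2(u\mid\cV\setminus U)\ge(1-\eta)\sigma_u^2S_{uu}$. Therefore
\[
\E\sum_{u\notin W}Y_u\le\E\big(|U|-(1-\eta)\tr S\big)\le\eta\varepsilon p+\sqrt{\varepsilon p}\,(2+\sqrt{10})\sqrt t\le7\eta\varepsilon p .
\]
The variable $Y_u$ is independent of the event $u\notin W$, so $\E\sum_{u\in\cV}Y_u\le7\eta p$.

If $u\in W$ is light and $N_\cH(u)\subseteq W$, then $r_u(\cH,W)=Y_u$. Every other node contributes at most $1$ to the sum that defines the distance. Such a node is omitted, has an omitted neighbor, or is not light. The expected fraction of these nodes is at most $\varepsilon+2k\varepsilon+\alpha/5\le\alpha/2$. Thus $d(\Sigma,\cH)\le\alpha/2+7\eta<\alpha$.
\QEDA

The proof also shows that the discarded variables need not be searched for. A random choice achieves the bound in expectation.

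\section{Degree Bounded, Strongly Separable and Generalized FVS GGMs}
\label{s:ident}

We turn to the case where the graph is unknown. The following notions are due to \citet{ST}.

\begin{definition}
A graph is strongly $k$-separable if any two non-adjacent nodes can be separated by at most $k$ other nodes, and any two adjacent nodes can be separated by at most $k-1$ other nodes once their edge is deleted. A node set $F$ is a $k$-generalized FVS if deleting it leaves a strongly $k$-separable graph.
\end{definition}

Graphs of maximum degree at most $k$ are strongly $k$-separable, and forests are strongly $1$-separable. \citet{Mad} proved that every graph with an edge has adjacent nodes $u,v$ joined by $\min(\deg u,\deg v)$ internally disjoint paths. So every subgraph of a strongly $k$-separable graph has a node of degree at most $k$, and the graph has at most $kp$ edges.

Let $\cC$ be any class of strongly $k$-separable graphs. Let $\cC_\ell$ consist of the graphs on $\cV$ that belong to $\cC$ after some $\ell$ nodes are deleted. Algorithm \ref{a:ident} proposes candidates by the max--min rule of \citet{WSN} and tests each of them.

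\begin{algorithm}[t]
\caption{Identifying a GGM with graph in $\cC_\ell$}
\label{a:ident}
\begin{algorithmic}
\STATE {\bfseries Input:} $\cC,k,\ell,\kappa,\alpha$, and samples split into two halves.
\STATE Compute sample partial correlations $\hat\rho$ from the first half.
\FOR{$F\subseteq\cV$ with $|F|=\ell$}
\STATE Join $u,v\notin F$ if $\max_{|S|\le k-1}\min_{|S'|\le k}|\hat\rho(u,v\mid F\cup S\cup S')|\ge\kappa/2$, where $S,S'$ avoid $u,v$.
\IF{the resulting graph on $\cV\setminus F$ lies in $\cC$}
\STATE Add all edges that meet $F$, and call the graph $\cH_F$.
\STATE Output $\cH_F$ if Algorithm \ref{a:fit}, with parameter $k+\ell$, accepts it on the second half.
\ENDIF
\ENDFOR
\STATE Reject if no graph was output.
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{th:ident}
Let $k\ge1$, $\ell\ge0$, $k+\ell\le p$ and $\alpha,\kappa\in(0,1)$. Suppose
\[
n\ge C\big(k\kappa^{-2}\log p+(k+\ell)^2\alpha^{-3}\log^6(p/\alpha)\big).
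\]
\begin{enumerate}
\item Suppose that $\cG_{\cV\setminus F}\in\cC$ for some $F$ of size $\ell$, and that its edges have strength at least $\kappa$. With probability at least $3/4$, Algorithm \ref{a:ident} outputs $\cH_F$, and $\cH_F$ agrees with $\cG$ on $\cV\setminus F$.
\item For every $\Sigma\succ0$, with probability at least $1-p^{-10}$, every output $\cH$ has $d(\Sigma,\cH)<\alpha$. In particular, with this probability the algorithm rejects if $\Sigma$ has distance at least $\alpha$ from every graph in $\cC_\ell$.
\end{enumerate}
\end{theorem}

\textit{Proof.}
Each candidate lies in $\cC_\ell$, has at most $(k+\ell)p$ edges, and is independent of the second half of the data. Theorem \ref{th:fit} and a union bound over at most $p^\ell$ candidates prove the second claim.

For the first claim, fix the given $F$. A sample partial correlation given $j$ variables, computed from $m$ samples, is distributed as a sample correlation from $m-j$ samples. Its error exceeds $\kappa/3$ with probability at most $Ce^{-c(m-j)\kappa^2}$. So with probability at least $0.99$, all $p^{O(k)}$ values used for $F$ have error at most $\kappa/3$.

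If $u,v$ are not adjacent, choose $S'$ to separate them in $\cG_{\cV\setminus F}$. The partial correlation is then zero for every $S$, and they are not joined.

If they are adjacent, choose $S$ to meet every other path between them in $\cG_{\cV\setminus F}$. Given any $S'$, let $R=\cV\setminus(F\cup S\cup S'\cup\{u,v\})$. The conditional precision matrix of $(X_u,X_v)$ given $X_{F\cup S\cup S'}$ is the Schur complement of $\Omega_R$ in $\Omega_{R\cup\{u,v\}}$. No component of $\cG_R$ is adjacent to both $u$ and $v$. So the off-diagonal entry remains $\Omega_{uv}$, while the diagonal entries can only decrease. The partial correlation is at least $\kappa$ in absolute value, and $u,v$ are joined.

Thus $\cH_F$ agrees with $\cG$ outside $F$ and contains $\cG$. By Theorem \ref{th:fit}, it is accepted with probability at least $0.8$.
\QEDA

For $\ell=0$ the output in the first case is $\cG$ itself. For $\ell>0$, nothing is assumed about the edges that meet $F$. Like the algorithms of \citet{ST}, Algorithm \ref{a:ident} examines $p^{O(k+\ell)}$ node sets.

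\section{Limits of Identification}
\label{s:low}

Theorem \ref{th:ident} allows variables to be discarded and assumes an edge strength for acceptance. We show that both are needed. The \emph{risk} of a test is the sum of its worst-case error probabilities under the two hypotheses. It is at least one minus the total variation distance between any mixture of null laws and any mixture of alternative laws.

\begin{theorem}
\label{th:discard}
Let $m\ge0$, with $m+1\le p/4$ and $n\le p/4$. Consider the matrices $\Sigma$ for which $r_u(\cH,W)\ge1/2$ whenever $|\cV\setminus W|\le m$, $u\in W$ and $u$ has degree below $p/2$ in $\cH$. Every test of $\Sigma=I$ against these matrices has risk at least $1-2n(m+1)/p$.
\end{theorem}

\textit{Proof.}
Let $q=p-m-1$, let $\Pi$ be a uniformly random projector of rank $q$, and put $\Sigma=(p/q)\Pi+\theta I$. Almost surely, any $q$ rows of $\Pi$ form a basis of its row space. So as $\theta\to0$, the variance $\sigma^2(u\mid W\setminus\{u\})$ tends to zero, while variances given fewer than $p/2$ nodes stay bounded below. Hence $\Sigma$ is an alternative with probability tending to one.

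The mixture law of the data converges in total variation to its version at $\theta=0$, which has a density. That law and the null law are invariant under rotations of $\R^p$. Their distance therefore equals the distance between the laws of the $n\times n$ Gram matrices. After division by $p$, these are the laws $Q_q$ and $Q_p$, where $Q_a$ has density proportional to $(\det S)^{(a-n-1)/2}e^{-a\tr S/2}$.

This is an exponential family in $a$. The trigamma function satisfies $\psi'(x)\le1/x+1/x^2$. So for $3p/4\le a\le p$, the Fisher information is
\[
\mathcal I(a)=\frac14\sum_{i=0}^{n-1}\psi'\Big(\frac{a-i}2\Big)-\frac n{2a}\le\sum_{i=0}^{n-1}\Big(\frac{i}{2a(a-i)}+\frac1{(a-i)^2}\Big)\le\frac{5n^2}{p^2}.
\]
The total variation distance is at most $\frac12\int_q^p\sqrt{\mathcal I(a)}\,da\le2n(m+1)/p$.
\QEDA

Weak edges do no harm when the graph is given, by Theorem \ref{th:fit}. When their positions are unknown, they can imitate a dense model. The next proof uses moment matching, in the manner of \citet{LNS}.

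\begin{theorem}
\label{th:weak}
Fix $0<a<1/5$ and $k\ge1$, and let $n\le p^a$. Consider the null hypothesis that $\cG$ is a forest of maximum degree at most $3$. Let the alternative be that $d(\Sigma,\cH)\ge1/50$ for all $\cH$ with at most $kp$ edges. Every test has risk at least $1-o(1)$ as $p\to\infty$.
\end{theorem}

\textit{Proof.}
We may take $n=\lfloor p^a\rfloor$. Set
\[
\omega=p^{1/5-a},\quad q=\lfloor p/4\rfloor,\quad r=\lfloor q/4\rfloor,\quad h=\lceil n^2\omega\rceil,\quad b=(n\omega)^{-1/2}.
\]
Then $(n\omega)^5\le p$. Fix an integer $j_0\ge3$, depending only on $a$, with $\omega^{j_0}\ge p^2$. Solving a Vandermonde system and rescaling gives a finitely supported signed measure $\nu$ on $[-b,b]$ with the following properties. Its total variation is $1$, and its moments of orders $0,\dots,j_0-1$ vanish, except the second. That moment is $\gamma=\gamma_0b^2$, where $\gamma_0>0$ depends only on $a$. For $|t|\le1$, the measure $|\nu|+t\nu$ is a probability measure.

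\emph{The two priors.} There are $h$ independent standard Gaussian hubs, with parameters $t_1,\dots,t_h\in[-1,1]$, and $q$ leaves. Independently, each leaf is free with probability $1/2$. Otherwise it picks a uniform hub $i$ and a coefficient $\beta\sim|\nu|+t_i\nu$, and equals $\beta X_i$ plus independent noise of variance $1-\beta^2$.

Under the null, the free leaves are independent standard Gaussians. Under the alternative, a free leaf $u$ equals $g_u^TY/\sqrt r$, where $Y\sim\cN(0,I_r)$ is a shared latent vector and the parameters $g_u$ are i.i.d.\ $\cN(0,I_r)$. Put $v=2\gamma^2/(h\omega)$, which has order $(n\omega)^{-4}$. Then $vr$ has order at least $n\omega$. The $t_i$ are i.i.d.\ centered Gaussians, with variance $1/\omega$ under the null and $(1-2/(vr))/\omega$ under the alternative. They all lie in $[-1,1]$ with probability $1-o(1)$, and we clip them otherwise.

\emph{The leaf densities.} Let $y_i\in\R^n$ hold the samples of hub $i$. Let $I+E$ be the Gram matrix of the $n$ latent vectors divided by $r$. Condition on these and on $t$. The sample vectors $x\in\R^n$ of the leaves are then i.i.d. We take their densities, and $L^2$ norms, relative to $\cN(0,I_n)$.

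By Mehler's formula, the density of $\cN(\beta y,(1-\beta^2)I)$ is $\sum_j\beta^jH_j(y,x)$. The terms are orthogonal, $H_2(y,x)=\frac12\langle yy^T-I,xx^T-I\rangle$, and $\E H_j^2=\binom{n+j-1}j\le n^j$. After integration against $\nu$, the terms with $j\ge j_0$ have total squared norm at most $2\omega^{-j_0}\le2/p^2$, in expectation over $y$.

The density of $\cN(0,I+E)$ has squared norm $\det(I-E^2)^{-1/2}$. Its projection on polynomials of degree at most two is $1+\frac12\langle E,xx^T-I\rangle$, with squared norm $1+\frac12\|E\|_F^2$. The remainder therefore has squared norm $O(\|E\|_F^4)$. This is $O(n^4/p^2)=o(1/p)$ in probability.

Let $S(t)=(\gamma/h)\sum_it_i(y_iy_i^T-I)$, and let $f_0$ be the null leaf density at $t=0$. Write $t'$ for the parameters under the alternative. Up to errors whose squared norm is $o(1/p)$ in probability, the two leaf densities are
\[
f_0+\tfrac14\langle S(t),xx^T-I\rangle\qquad\text{and}\qquad f_0+\tfrac14\langle S(t')+E,xx^T-I\rangle .
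\]
The null density is at least $1/2$. So when $S(t)=S(t')+E$, the chi-square divergence per leaf is $o(1/p)$, and the joint laws of the leaves are at distance $o(1)$.

\emph{The coupling.} Given the hubs, $S(t)$ is a Gaussian symmetric matrix with covariance operator $vM$, where
\[
M=\frac1{2h}\sum_i(y_iy_i^T-I)\otimes(y_iy_i^T-I).
\]
We have $\E M=I$ and $\E\|M-I\|_F^2=O(n^4/h)=O(n^2)$. We use two known facts.
\begin{itemize}
\item If an isotropic vector in $\R^d$ has uniformly bounded fourth moments in all directions, then its empirical second moment matrix from $h$ samples is at least $I/2$ with probability $1-o(1)$ as $h/d\to\infty$ \citep{Oli}. Gaussian hypercontractivity verifies the moment condition here, so $M\succeq I/2$ with probability $1-o(1)$.
\item If $r/n^3\to\infty$, then $E$ is within total variation $o(1)$ of the centered Gaussian symmetric matrix with covariance operator $(2/r)I$ \citep{BDER}.
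\end{itemize}
Thus $S(t')+E$ is within $o(1)$ of a centered Gaussian with covariance $vM+(2/r)(I-M)$. After whitening by $vM$, the added term has Frobenius norm $O(n/(vr))=o(1)$ in probability. So we can couple $S(t)=S(t')+E$ with probability $1-o(1)$, and the two mixtures are at distance $o(1)$.

\emph{The hypotheses.} With probability $1-o(1)$, each hub has at most $q/h$ leaves. Under both priors, replace each hub by a path of $\lceil q/h\rceil$ nodes. The path is a Gaussian random walk started at the hub, with increments of variance $\theta$. Attach the leaves of the hub to distinct nodes of the path. Add independent noise of variance $\theta$ to the free leaves, and add isolated nodes to reach dimension $p$. The increments have the same law under both priors, and the conditional law of the leaves converges in total variation as $\theta\to0$. So for $\theta$ small enough, depending on $p$, the mixtures remain at distance $o(1)$. The null graph is now a forest of maximum degree at most $3$.

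Under the alternative, there are at least $0.45q$ free leaves with probability $1-o(1)$, and any $r$ of their vectors $g_u$ form a basis. Discarding more than $q/10$ nodes already costs more than $p/50$. Otherwise $W$ contains at least $0.35q>r$ free leaves. Each of them that has degree below $r$ in $\cH$ has $r_u(\cH,W)\to1$ as $\theta\to0$. At most $2kp/r=O(k)$ nodes have larger degree. Hence, for small $\theta$ and with probability $1-o(1)$, we have $d(\Sigma,\cH)\ge1/50$ for all such $\cH$.
\QEDA

\section{Conclusion}
\label{s:con}

We showed that a GGM on any known graph can be estimated at the parametric rate in affine-invariant loss, up to logarithms, at every sample size and condition number. As a result, a given sparse graph can be tested from polylogarithmically many samples against all Gaussians at a fixed distance, where the distance permits discarding variables. The same holds for unknown degree bounded, strongly separable and generalized FVS graphs, provided acceptance is required only when the edges outside the FVS are strong. We have not optimized the logarithmic factors or the dependence on $k$ and $\alpha$. The exact sample complexity for an unknown graph with arbitrarily weak edges is not determined here.

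\end{document}
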